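\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\bE}{\mathbb{E}}\newcommand{\bP}{\mathbb{P}}\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\sT}{\mathscr{T}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cR}{\mathcal{R}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\ind}{\mathbf{1}}\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}\newcommand{\reg}{\mathsf{reg}}\newcommand{\KL}{\mathsf{KL}}
\newcommand{\bern}{\mathsf{Bern}}\newcommand{\vc}{\mathsf{vc}}\newcommand{\st}{\mathfrak{s}}
\newcommand{\err}{\mathsf{err}}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{assumption}{\bf Assumption}\newtheorem{remark}{\bf Remark}
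\allowdisplaybreaks
\begin{document}
\title{A sharp trichotomy for trust-aware contextual bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the trust-aware bandit model, a human follows a recommendation with probability given by the fraction of earlier recommendations that she found acceptable. With a fixed set of acceptable arms, this is known to add only a lower-order term to the regret. We determine when that conclusion survives if acceptability depends on a context, through an unknown rule from a class $\cG$. If $\cG$ has finite star number, trust adds $O(\log^4H)$ to the regret over $H$ rounds. If the star number is infinite, the minimax regret is at least $H^{\theta-o(1)}$ even with known rewards, where $\theta=0.5815\ldots$ solves $6\theta^3-5\theta^2-6\theta+4=0$. This exponent is attained. The regret is linear exactly when the VC dimension is infinite. We also prove that learning from compliance is polynomially equivalent to learning from statistical queries, so trust can delay learning for a time exponential in the dimension.
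\end{abstract}

\noindent\textbf{Keywords:} contextual bandit, trust-aware decision making, minimax regret, star number, statistical queries

\tableofcontents

\section{Introduction}

An algorithm that advises a person is useful only while that person listens. \citet{cz} formalized this in a multi-armed bandit (MAB) with a \emph{policy-maker}, who recommends arms, and an \emph{implementer}, who may refuse them. The implementer has a hidden trust set that contains an optimal arm. She complies with probability equal to the smoothed fraction of past recommendations that lay in this set. Cai and Zhang obtained regret $\wt O(\sqrt{KH}+K^4)$ with $K$ arms, and concluded that for long horizons trust leaves the statistical difficulty unchanged.

In the applications behind the model, acceptable advice depends on the situation. A driver may welcome a lane change on a dry road and object to it in fog. The trust set is then a function of a context, and it has to be learned by generalization.

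The feedback available for this task is unusual. A refusal says nothing about the current recommendation. It is a single coin flip whose bias averages all earlier recommendations, and the recommendation at time $h$ moves that bias by at most $1/h$. This leads to the following question.
\begin{center}
\textit{For which kinds of human preferences is trust statistically free, and what does it cost otherwise?}
\end{center}

\subsection{Contributions}

We keep the trust dynamics and the alignment assumption of \citet{cz}. The contexts in which an arm is trusted are now described by a rule from a class $\cG$. Theorem~\ref{thm:main} gives the following classification, where $d$ is the VC dimension of $\cG$ and $K\ge3$ is fixed.
\begin{center}
\begin{tabular}{lll}
\hline
Class $\cG$ & Minimax regret & Examples\\\hline
finite star number & standard regret bound $+\,O(\log^4H)$ & thresholds, finite classes\\
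infinite star number, $d<\infty$ & between $H^{\theta-o(1)}$ and $H^{1-\Omega(1/d)}$ & intervals, halfplanes\\
$d=\infty$ & $\Theta(H)$ & convex sets in the plane\\\hline
\end{tabular}
\end{center}
Here $\theta=0.5815\ldots$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:theta}
6\theta^3-5\theta^2-6\theta+4=0.
\end{equation}
Both ends of the middle row are attained. In particular, no class has a regret exponent strictly between $1/2$ and $\theta$. An implementer whose preferences are known except in a single context has exponent exactly $\theta$.

We also identify what the feedback can teach. Up to polynomial factors, a policy-maker can learn exactly what a statistical query algorithm can learn (Theorem~\ref{thm:sq}).

The main technical step reduces arbitrary adaptive policies to list decoding over a Gaussian channel generated by the trust update. This channel carries only $\Theta(\log H)$ nats over the whole horizon, so its constants appear in the exponent of the regret.

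\subsection{Related work}

\paragraph{Trust and compliance.}
The closest work is \citet{cz}, whose update rule is motivated by \citet{guo}. Their model has a single context, which is a case of the first row above. We borrow their idea of comparing compliance in two halves of a block. Noncompliance without a hidden trust state is studied by \citet{kallus} and \citet{chen}. In \citet{pulick}, adherence is driven by an evolving state that is observed. We know of no earlier regret bounds for the Cai--Zhang dynamics with contexts.

\paragraph{Restricted feedback.}
The star number was introduced for active learning by \citet{hy}. It also enters gap-dependent bounds for contextual bandits \citep{frsx}, whereas here it governs the worst-case rate. Our elimination algorithm combines disagreement-based learning \citep{cal} with pairwise tests in the style of \citet{yatracos}. Statistical queries are due to \citet{kearns}, and equivalences with them are known for evolvability \citep{feldman08} and local privacy \citep{klnrs}. Learning from label proportions \citep{fish,busa} also uses aggregated labels. There the aggregates are observed and do not depend on the learner's past errors.

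\paragraph{List decoding.}
Once the Gaussian channel is isolated, we analyze it with the random coding method of \citet{gallager} and a change of measure of the sphere-packing type \citep{sgb}.

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$, and $\oplus$ for addition modulo two. The letters $c,C$ denote positive universal constants that may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. Throughout, $H\ge2$. As usual, all classes are assumed regular enough for the events we consider to be measurable.

\subsection{Organization}
Section~\ref{sec:problem} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:analysis} explains the arguments, and Section~\ref{sec:discussion} describes what remains open. Complete proofs are in the appendices.

\section{Problem formulation}\label{sec:problem}

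\paragraph{Trust-aware contextual bandit.}
The pairs $(x_h,R_h)\in\cX\times[0,1]^K$ are i.i.d. The context $x_h$ has an unknown law $D$, and $\bE[R_h(k)\mid x_h]=r(x_h,k)$ for an unknown $r$ in a known class $\cF$. After seeing $x_h$, the policy-maker recommends an arm $a^{\mathsf{pm}}_h$. The implementer either complies ($Y_h=0$) and pulls it, or refuses ($Y_h=1$) and follows her own policy. The policy-maker observes $Y_h$, the pulled arm $a^{\mathsf{ac}}_h$ and its reward.

\paragraph{Trust update mechanism.}
The implementer has a hidden trust set $\cT(x)\subset[K]$ for each context $x$. Her trust level $t_h$ is also hidden, and it follows Laplace's rule of succession:
\begin{equation}\label{eq:trust}
p_h:=1-t_h=\frac{1+U_{h-1}}{h+1},\qquad U_h:=\sum_{i\le h}\ind\{a_i^{\mathsf{pm}}\notin\cT(x_i)\}.
\end{equation}
We have $Y_h=\ind\{\upsilon_h\le p_h\}$, where the $\upsilon_h$ are independent uniform variables on $[0,1]$.

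\begin{assumption}\label{asmp}
For every $x$, the set $\cT(x)$ contains a maximizer of $r(x,\cdot)$.
\end{assumption}

\paragraph{Classes of trust sets.}
The map $\cT$ belongs to a known class $\sT$ of maps with nonempty values. We write $\vc(\sT)$ for its VC dimension as a family of subsets of $\cX\times[K]$. The \emph{star number} $\st$ of a class of functions on $\cX$ is the supremum of all $n$ for which there are points $x^1,\dots,x^n$ and members $g_0,\dots,g_n$ satisfying
\[
g_i(x^j)\ne g_0(x^j)\iff i=j\qquad(i,j\in[n]).
\]

Let $\cG$ be a class of rules $g:\cX\to\{0,1\}$. Put $\cT_g(x)=\{1\}$ if $g(x)=1$, and $\cT_g(x)=\{2,\dots,K\}$ otherwise. We say that $\sT$ is \emph{built from} $\cG$ if two conditions hold:
\begin{itemize}
\item $\cT_g\in\sT$ for every $g\in\cG$;
\item for every $\cT\in\sT$ and $k\in[K]$, the function $x\mapsto\ind\{k\in\cT(x)\}$ is a member of $\cG$ or the negation of one.
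\end{itemize}
The largest such class gives every arm its own rule. The smallest is $\{\cT_g:g\in\cG\}$.

For $K\ge3$, the \emph{canonical instance} $(D,g)$ has trust set $\cT_g$, rewards $r_0(x,k)=\ind\{k<K\}$, and an own policy that always pulls arm $K$. Its rewards are known, so zero regret would be achievable under full compliance.

\paragraph{Goal.}
The regret and the minimax regret are
\[
\reg_H=\sum_{h\le H}\Big(\max_kr(x_h,k)-r(x_h,a_h^{\mathsf{ac}})\Big),\qquad \mathsf R_H=\inf_\pi\sup\bE[\reg_H].
\]
The supremum is over all instances with $r\in\cF$ and $\cT\in\sT$ that satisfy Assumption~\ref{asmp}.

Our policies call a \emph{base algorithm} for the problem with full compliance. It receives a context and a nonempty set of available arms, both chosen adaptively. It then draws an available arm from a law determined by these and by its past data. Let $B_H$ bound its expected regret against the best available arms over $H$ rounds. For finite $\cF$, SquareCB gives
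\begin{equation}\label{eq:base}
B_H\lesssim\sqrt{KH\log(H|\cF|)}
\end{equation}
by \citet[Theorem 1]{fr}. To apply that result, append the available set to the context and identify each unavailable arm with the smallest available one.

\section{Main results}\label{sec:results}

\subsection{Failure of square-root regret}

The following lower bound holds for every policy. It is proved in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
Let $K\ge3$, $\st(\cG)=\infty$ and $\epsilon>0$. For all large $H$ there is a law $D$ such that every policy has $\bE[\reg_H]\ge H^{\theta-\epsilon}$ on the canonical instance $(D,g)$ for some $g\in\cG$.
\end{theorem}

\begin{remark}
The exact ties in $r_0$ are not essential. Lower the mean of every untrusted arm $k<K$ to $1-H^{-2}$, so that no untrusted arm is optimal. This changes the law of the interaction by at most $1/H$ in total variation, and the expected regret by $O(1)$.
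\end{remark}

\subsection{Trust-aware elimination algorithm}

In each round our policies make a \emph{guess} of $\cT(x_h)$ and let the base algorithm recommend an arm from the guess. The base algorithm is updated only when the implementer complies.

Guesses are evaluated by \emph{probes}. A probe of width $W$ uses one guessing rule during rounds $n+1,\dots,n+2W$. It estimates the rate of untrusted recommendations by
\begin{equation}\label{eq:probe}
\wh\mu=\frac1{W^2}\sum_{h=n+1}^{n+W}\big[(h+W+1)Y_{h+W}-(h+1)Y_h\big].
\end{equation}

Algorithm~\ref{alg:elim} maintains a set $\cV_j\subset\sT$ of plausible maps. Let $\cR_j$ be the set of contexts on which members of $\cV_j$ disagree. For $\cS,\cS'\in\cV_j$, let $\pi_{\cS,\cS'}(x)$ be the smallest arm of $\cS(x)\setminus\cS'(x)$, or of $\cS(x)$ if that difference is empty. To \emph{run} $\pi$ is to guess $\{\pi(x_h)\}$ when $x_h\in\cR_j$, and the common value of the members of $\cV_j$ otherwise. If a step cannot be executed, the algorithm continues arbitrarily.

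\begin{algorithm}[ht]
\caption{Trust-aware elimination}\label{alg:elim}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\tau\in(0,1)$, number of phases $J\in\{1,\infty\}$, and $d=\vc(\sT)$.
\STATE Set $\cV_0=\sT$, $Q=\lceil e(d+1)(4eK/\tau)^d\rceil^2$ and $m=\lceil C(Q\log H/\tau)^2\rceil$.
\FOR{$0\le j<J$}
\STATE Set $W_j=2^jm$. Run some $\pi_{\cS,\cS}$ for $2W_j$ rounds, and let $\wh D$ be the empirical law of these contexts.
\STATE Choose a maximal $\mathcal N\subset\cV_j$ whose distinct members satisfy $\wh D\{\cS\ne\cS'\}>\tau2^{-j}$.
\STATE Use exactly $Q$ probes of width $W_j$ to obtain $\wh\mu(\pi)$ for every $\pi=\pi_{\cS,\cS'}$ with $\cS,\cS'\in\mathcal N$.
\STATE Keep in $\cV_{j+1}$ those $\cS\in\cV_j$ with $|\wh D\{\pi(x)\notin\cS(x)\}-\wh\mu(\pi)|\le2\tau2^{-j}$ for all probed $\pi$.
\ENDFOR
\STATE In the remaining rounds, guess according to a fixed member of $\cV_J$.
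\end{algorithmic}
\end{algorithm}

The next theorem applies to any class $\sT$. Its proof is in Appendix~\ref{app:ub}.

\begin{theorem}\label{thm:ub}
Suppose that $1\le d=\vc(\sT)<\infty$.
\begin{enumerate}
\item[(a)] With $J=1$ and $\tau=H^{-1/(6d+3)}$, Algorithm~\ref{alg:elim} has
$\bE[\reg_H]\le B_H+(CK)^{6d+2}H^{1-1/(6d+3)}\log^3H$.
\item[(b)] If also $\st=\st(\sT)<\infty$, then with $J=\infty$ and $\tau=1/(120\st)$ it has
$\bE[\reg_H]\le B_H+(CK\st)^{6d+2}\log^4H$.
\end{enumerate}
\end{theorem}

\subsection{Sharpness of the exponent}

Let $\cG_1$ consist of the rules that equal $1$ in at most one context. Its star number is infinite when $\cX$ is infinite. For this class the default guess is $\{2,\dots,K\}$, and guessing $\{1\}$ is called a \emph{flip}. Let $F_h$ be the number of flips and $A_h(x)$ the number of visits to $x$ up to time $h$. Put
\[
\wt Y_h=Y_h-\frac{1+F_{h-1}}{h+1}.
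\]
Algorithm~\ref{alg:list} ranks the contexts by how well their visit times explain the refusals, and tests a short list of the best ones. Until it commits, it flips only inside probes.

\begin{algorithm}[ht]
\caption{Trust-aware ranking and testing}\label{alg:list}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a small $\eta>0$. Set $J=\lceil\log_2H\rceil$.
\FOR{each checkpoint $n=1,2,4,\dots$ at which $\wh u:=\sum_{h\le n}\wt Y_h\ge\sqrt H$}
\STATE Call $x$ a candidate if $|A_n(x)-\wh u|\le\sqrt{\wh u}\log^2H$. Let $h_0$ be the least power of two above $nH^\eta/\wh u$.
\STATE Let $\cL$ be the $\lceil\sqrt{\wh u}H^{-2\eta}\rceil$ candidates (or all, if fewer) with the smallest values of
\[\textstyle\sum_{h_0<h\le nH^{-\eta}}\big(\wt Y_h-A_{h-1}(x)/(h+1)\big)^2.\]
\STATE Give the members of $\cL$ distinct nonzero words in $\{0,1\}^J$. Let $\cB_j$ contain those whose $j$th bit is $1$, and let $\cB_0=\varnothing$.
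\STATE For $0\le j\le J$, obtain $\wh\mu_j$ from a probe of width $\lfloor n/(2J+2)\rfloor$ that flips with probability $\rho=H^\eta/\sqrt{\wh u}$ whenever $x_h\in\cB_j$.
\STATE Decode bit $j$ as $1$ if and only if $\wh\mu_0+\rho\sum_{x\in\cB_j}A_n(x)/n-\wh\mu_j\ge\rho\wh u/n$.
\STATE If the decoded word belongs to some $x\in\cL$, commit: from now on, flip exactly at $x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
Let $\sT=\{\cT_g:g\in\cG_1\}$ and $\epsilon>0$. If $\eta$ is small enough, then for all large $H$, Algorithm~\ref{alg:list} has $\bE[\reg_H]\le B_H+H^{\theta+\epsilon}$ on every instance.
\end{theorem}

The algorithm does not know $D$. The proof is in Appendix~\ref{app:sharp}.

\subsection{Equivalence with statistical queries}

For $\phi:\cX\to[0,1]$, let $\err(\phi)=\bE_D|\phi(x)-g(x)|$. An \emph{$m$-query learner} receives $m$ unlabeled draws from $D$. It adaptively asks for $m$ values $\err(\phi)$, each returned with an arbitrary error of size at most $1/m$, and then outputs a function $\phi$.

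This is the statistical query model with unlabeled data \citep[cf.][]{bf}. Indeed, let $\psi$ take values in $[0,1]$ and put $1-2\phi=\psi(\cdot,1)-\psi(\cdot,0)$. Then $\bE\psi(x,g(x))-\err(\phi)$ does not depend on $g$.

\begin{theorem}\label{thm:sq}
Fix any family of pairs $(D,g)$, and let $K\ge3$.
\begin{enumerate}
\item[(a)] Suppose that an $m$-query learner has expected error at most $\epsilon$ on the family. Then some policy has $\bE[\reg_H]\le B_H+2\epsilon H+Cm^5\log^2H$ whenever $\cT=\cT_g$ and $(D,g)$ is in the family.
\item[(b)] Suppose that a policy has $\bE[\reg_H]\le\epsilon H$ on all canonical instances of the family. Then some $H^C$-query learner has expected error at most $C\epsilon$ on the family.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
There is a universal constant $C_1$ with the following property. Let $K\ge3$ and $q\le1/2$. Suppose that at least $H^{C_1}/q$ rules in $\cG$ are pairwise independent with mean $q$ under some $D$. Then every policy has $\bE[\reg_H]\ge cqH$ on some canonical instance.
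\end{corollary}

Both statements are proved in Appendix~\ref{app:sq}.

\subsection{Minimax regret}

Together, these results give the classification. See Appendix~\ref{app:main} for the deduction.

\begin{theorem}\label{thm:main}
Fix $K\ge3$, a finite class $\cF$ containing $r_0$, and a class $\sT$ built from $\cG$. The following hold as $H\to\infty$.
\begin{enumerate}
\item[(i)] If $\st(\cG)<\infty$, then $\mathsf R_H\le B_H+O(\log^4H)=\wt O(\sqrt H)$.
\item[(ii)] If $\st(\cG)=\infty$ and $\vc(\cG)<\infty$, then $H^{\theta-o(1)}\le\mathsf R_H\le H^{1-c/(K\vc(\cG))}$.
\item[(iii)] If $\vc(\cG)=\infty$, then $\mathsf R_H\ge cH$.
\end{enumerate}
For infinite $\cX$ and $\sT=\{\cT_g:g\in\cG_1\}$, one has $\mathsf R_H=H^{\theta+o(1)}$.
\end{theorem}

We note three further consequences.

\emph{(1) The upper end of (ii) is attained.} For a prime $p$ and $d\ge3$, the hyperplanes through the origin of $\mathbb F_p^d$ are pairwise independent under the uniform law. There are at least $p^{d-1}$ of them, each of mass $1/p$. The disjoint union of these classes over all $p$ has VC dimension at most $d$. Corollary~\ref{cor} with $p\asymp H^{C_1/(d-2)}$ gives $\mathsf R_H\gtrsim H^{1-C_1/(d-2)}$. \citet{feldman17} uses the related class of lines over $\mathbb F_p$.

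\emph{(2) The burn-in in (i) must be exponential.} Parities on $\{0,1\}^d$ have star number $d$, since the points of a star are linearly independent. The nonzero parities are pairwise independent with mean $1/2$. Hence the regret is linear for all $H\le2^{cd}$.

\emph{(3) The cost comes from hiding the trust level.} Suppose that $t_h$ were observed and $\cT=\cT_g$. Then \eqref{eq:trust} would reveal every label $g(x_h)$. The predictor of \citet{hlw} errs at time $h$ with probability at most $\vc(\cG)/h$. Lemma~\ref{lem:red} below would give regret $B_H+O(\vc(\cG)\log^2H)$, so the middle regime and the exponential burn-in would both disappear.

\section{Analysis}\label{sec:analysis}

Regret is tied to the number of untrusted recommendations in both directions. On a canonical instance every refusal costs one, so \eqref{eq:trust} gives
\begin{equation}\label{eq:basic}
\bE[\reg_H]\ge\sum_{h>\lfloor H/2\rfloor}\bE[p_h]\ge\tfrac13\big(1+\bE[U_{\lfloor H/2\rfloor}]\big).
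\end{equation}
The upper bounds rest on two lemmas, proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:red}
Suppose that for every $h\le H$, the expected number of wrong guesses up to time $h$ is at most $w+\epsilon h$. Then $\bE[\reg_H]\le B_H+2\epsilon H+C(1+w)\log H$.
\end{lemma}

\begin{lemma}\label{lem:probe}
Consider a probe with $n+2W+1\le\kappa W$. Suppose that each of its recommendations is untrusted with conditional probability $\mu$, where $\mu$ is determined at time $n$. Fix $\bar U,\Lambda\ge1$. With probability at least $1-4e^{-\Lambda}$, if $\max\{1+U_{n+2W},\mu W\}\le\bar U$ then
\[
|\wh\mu-\mu|\lesssim\big(\sqrt{\kappa\bar U\Lambda}+\kappa\Lambda\big)/W.
\]
\end{lemma}

\subsection{Regret upper bound for the elimination algorithm}
The error in Lemma~\ref{lem:probe} is small when few recommendations have been untrusted. So a region of small mass can be probed to constant relative accuracy at polylogarithmic cost. A finite star number ensures that this accuracy halves the mass of the disagreement region. After $O(\log H)$ phases the horizon is exhausted.

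\subsection{Origin of the exponent}
We describe the argument informally. Take $N$ equally likely contexts, one of which is exceptional. It is visited about $u=H/N$ times, so ignoring it costs $u$.

A budget of $u$ flips creates noise of order $\sqrt u$ in the refusal count. Each context under test therefore needs about $\sqrt u$ flips, and only about $\sqrt u$ contexts can be tested. If this were the only source of information, the worst case would be $N=\sqrt u$, with regret $H^{2/3}$.

However, the visit count of the exceptional context fluctuates by $\sqrt u$, which is the size of the noise. On a logarithmic time scale, these fluctuations are a codeword sent through a Gaussian channel of duration $\log u$. The policy-maker must decode it into a list of size $\sqrt u$. For $\theta\in(0,1)$, the probability of failure is at most about
\[
\big(N/\sqrt u\big)^\theta u^{-\theta\lambda/2},\qquad\text{where}\quad\lambda(1+\lambda)=\frac1{1+\theta},
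\]
and this bound is tight for a suitable ratio $\log N/\log u$. The expected cost is $u$ times this probability, which is $H^\theta u^{1-\theta(3+\lambda)/2}$. The worst case is described by
\begin{equation}\label{eq:const}
\theta(3+\lambda)=2,\qquad s:=\frac1{1+\theta}=\lambda(1+\lambda).
\end{equation}
Eliminating $\lambda$ gives \eqref{eq:theta}. From now on, $\theta$, $\lambda=0.439\ldots$ and $s=0.632\ldots$ denote this solution.

\subsection{Simulation by statistical queries}
The same fluctuations prevent a statistical query algorithm from simulating the refusals accurately. We show that a linear filter simulates them within KL divergence $O(\log H)$. A successful run then occurs with inverse polynomial probability, and repetition completes the reduction.

\section{Discussion}\label{sec:discussion}

Trust is free exactly when the implementer's rules have finite star number. Otherwise it is the dominant cost of learning, and the smallest possible regret exponent is $\theta$. A contextual bandit is a one-step Markov decision process. The lower bounds therefore also constrain trust-aware reinforcement learning, a direction proposed by \citet{cz}.

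We do not determine the exponent of every class in the middle regime, and halfplanes are a natural next case. The classification concerns classes built from $\cG$. Extra structure, such as an arm known to be trusted everywhere, may change the exponent, although Theorem~\ref{thm:ub} still applies. Finally, the value of $\theta$ is derived for Laplace's rule, and other trust updates remain to be analyzed.

\begin{thebibliography}{99}\small
\bibitem[Blum et~al.(1994)]{blum} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}.
\bibitem[Boucheron et~al.(2005)]{bbl} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probab. Stat.}, 9.
\bibitem[Bshouty and Feldman(2002)]{bf} Bshouty, N. and Feldman, V. (2002). On using extended statistical queries to avoid membership queries. \emph{JMLR}, 2.
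\bibitem[Busa-Fekete et~al.(2025)]{busa} Busa-Fekete, R., Dick, T., Gentile, C., Kaplan, H., Koren, T., and Stemmer, U. (2025). Nearly optimal sample complexity for learning with label proportions. \emph{ICML}.
\bibitem[Cai and Zhang(2024)]{cz} Cai, C. and Zhang, J. (2024). Minimax-optimal trust-aware multi-armed bandits. arXiv:2410.03651.
\bibitem[Chen et~al.(2023)]{chen} Chen, G., Li, X., Sun, C., and Wang, H. (2023). Learning to make adherence-aware advice. arXiv:2310.00817.
\bibitem[Cohn et~al.(1994)]{cal} Cohn, D., Atlas, L., and Ladner, R. (1994). Improving generalization with active learning. \emph{Machine Learning}, 15.
\bibitem[Feldman(2008)]{feldman08} Feldman, V. (2008). Evolvability from learning algorithms. \emph{STOC}.
\bibitem[Feldman(2017)]{feldman17} Feldman, V. (2017). A general characterization of the statistical query complexity. \emph{COLT}.
\bibitem[Fish and Reyzin(2017)]{fish} Fish, B. and Reyzin, L. (2017). On the complexity of learning from label proportions. \emph{IJCAI}.
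\bibitem[Foster and Rakhlin(2020)]{fr} Foster, D. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}.
\bibitem[Foster et~al.(2021)]{frsx} Foster, D., Rakhlin, A., Simchi-Levi, D., and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. \emph{COLT}.
\bibitem[Freedman(1975)]{freedman} Freedman, D. (1975). On tail probabilities for martingales. \emph{Ann. Probab.}, 3.
\bibitem[Gallager(1965)]{gallager} Gallager, R. (1965). A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inf. Theory}, 11.
\bibitem[Guo and Yang(2021)]{guo} Guo, Y. and Yang, X.~J. (2021). Modeling and predicting trust dynamics in human--robot teaming: a Bayesian inference approach. \emph{Int. J. Soc. Robot.}, 13.
\bibitem[Hanneke and Yang(2015)]{hy} Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. \emph{JMLR}, 16.
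\bibitem[Haussler(1995)]{haussler} Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 69.
\bibitem[Haussler et~al.(1994)]{hlw} Haussler, D., Littlestone, N., and Warmuth, M. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inf. Comput.}, 115.
\bibitem[Kallus(2018)]{kallus} Kallus, N. (2018). Instrument-armed bandits. \emph{ALT}.
\bibitem[Kasiviswanathan et~al.(2011)]{klnrs} Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? \emph{SIAM J. Comput.}, 40.
\bibitem[Kearns(1998)]{kearns} Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45.
\bibitem[Pulick et~al.(2026)]{pulick} Pulick, E., Carpenter, S., Buman, M., and Mintz, Y. (2026). Optimizing digital therapeutic interventions: online learning under endogenous adherence. arXiv:2605.24261.
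\bibitem[Shannon et~al.(1967)]{sgb} Shannon, C., Gallager, R., and Berlekamp, E. (1967). Lower bounds to error probability for coding on discrete memoryless channels I. \emph{Inf. Control}, 10.
\bibitem[Yatracos(1985)]{yatracos} Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas~\ref{lem:red} and~\ref{lem:probe}}\label{app:prelim}

The appendices use the following standard facts.
\begin{itemize}
\item \emph{Freedman's inequality} \citep{freedman}. Consider a martingale that starts at zero and has increments bounded by $b$. With probability at least $1-2e^{-\Lambda}$, its absolute value is at most $2\sqrt{v\Lambda}+2b\Lambda$ for as long as the sum of conditional variances is at most $v$.
\item \emph{Relative deviations} \citep[Theorem 5.1]{bbl}. Suppose that a family of sets has at most $T$ traces on any $2n$ points, and put $\epsilon=(\log T+\Lambda)/n$. With probability at least $1-8e^{-\Lambda}$, the empirical law of $n$ draws satisfies $|\wh D(E)-D(E)|\lesssim\sqrt{D(E)\epsilon}+\epsilon$ for every member $E$.
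\item \emph{VC classes.} A family of VC dimension $d$ has at most $(n+1)^d$ traces on $n$ points. Under any probability measure, an $\epsilon$-separated subfamily has at most $e(d+1)(2e/\epsilon)^d$ members \citep{haussler}.
\item \emph{Bernoulli divergence.} $\KL(\bern(p)\|\bern(p'))\le(p-p')^2/(p'(1-p'))$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Given the past, $Y_h$ is independent of the context, guess, recommendation and rewards of round $h$. We may therefore draw it first. The rounds with $Y_h=0$ then form a valid run of the base algorithm, of length at most $H$.

In such a round with a correct guess, the regret equals that of the base algorithm, by Assumption~\ref{asmp}. Every other round costs at most one. There are at most $w+\epsilon H$ wrong guesses in expectation. An untrusted recommendation requires a wrong guess, so the expected number of refusals is at most $\sum_{h\le H}(1+w+\epsilon h)/(h+1)$. Adding these bounds proves the lemma.
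\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Write $(h+1)Y_h=1+U_{h-1}+\nu_h$. The martingale differences $\nu_h$ are bounded by $\kappa W$ and have conditional variance at most $\kappa W(1+U_{h-1})$. Moreover,
\[
\sum_{h=n+1}^{n+W}(U_{h+W-1}-U_{h-1})=W^2\mu+\sum_{i=n+1}^{n+2W}c_i(U_i-U_{i-1}-\mu)
\]
with deterministic weights $c_i\in[0,W]$. So $W^2(\wh\mu-\mu)$ is a sum of two martingales with increments at most $\kappa W$. Under the stated condition, each has total conditional variance at most $2\kappa W^2\bar U$. Apply Freedman's inequality to both.
\end{proof}

\section{A Gaussian model for running averages}\label{app:gauss}

Fix a small $\eta>0$ and let $H\to\infty$. An event is \emph{negligible} if its probability is $H^{-\omega(1)}$. All estimates are uniform over parameters satisfying
\begin{equation}\label{eq:setting}
q\le H^{-\eta},\qquad qh_0\asymp H^\eta,\qquad H^{1/4}h_0\le n_1\le H.
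\end{equation}
Put $L=\log(n_1/h_0)$ and $\delta=\log^{-10}H$. Choose integers $h_0<h_1<\dots<h_m=n_1$ such that $\ell_k=h_k-h_{k-1}$ and $\delta_k=\ell_k/h_{k-1}$ satisfy $\delta_k\in[\delta/3,\delta]$. Block $k\ge1$ is $(h_{k-1},h_k]$. Block $0$ is $(0,h_0]$, and $\ell_0=h_0$. Then $m\lesssim\log^{11}H$ and $\sum_k\delta_k=L+o(1)$.

Define an $m\times(m+1)$ matrix $G$ and a function $S$ by
\[
G_{kj}=\frac{\sqrt{\ell_k\ell_j}}{h_{k-1}}\ind\{j<k\}\quad(1\le k\le m,\ 0\le j\le m),\qquad S(\zeta,y)=\langle y,G\zeta\rangle-\tfrac12\|G\zeta\|^2.
\]
Densities are taken relative to the standard Gaussian law. For independent standard Gaussian vectors $\zeta$ and $\xi$, the pair $(\zeta,G\zeta+\xi)$ has density $e^S$. With $s$ as in \eqref{eq:const}, let $\psi(y)$ be the density of $\mathcal N(0,\mathrm{Id}+sGG^\top)$, and put
\[
\Delta=\det(\mathrm{Id}+sGG^\top),\qquad V(\zeta,y)=e^{sS(\zeta,y)}\big/\,\bE_{\zeta'}\big[e^{sS(\zeta',y)}\big],
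\]
where $\zeta'$ is standard Gaussian. Then $V\psi$ is a probability density. We call its law the \emph{tilted law}.

\begin{lemma}\label{lem:gauss}
We have $\log\Delta=\lambda L+O(1)$ and
\begin{equation}\label{eq:identity}
e^S=\Delta^{-\theta/2}V^{1+\theta}\psi.
\end{equation}
Under the tilted law:
\begin{enumerate}
\item[(a)] $L^{-1}\log V$ converges in probability to $\gamma:=\frac12\big(\lambda-\frac{s(1-s)}{1+2\lambda}\big)=0.157\ldots$;
\item[(b)] $\psi\le H^{10}$ with probability at least $0.9$;
\item[(c)] all coordinates are centered Gaussians of variance at most $2$, and $\zeta_0$ has density at most $\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The determinant.} For standard Gaussian $\zeta$, we have $(G\zeta)_k=\sqrt{\delta_k}X_k$, where $X_1=\zeta_0$ and $X_{k+1}=(X_k+\sqrt{\delta_k}\zeta_k)/\sqrt{1+\delta_k}$. Let $P_k\in[0,1]$ be the variance of $X_k$ given the first $k-1$ coordinates of $\sqrt sG\zeta+\xi$. A Gaussian covariance determinant is the product of the successive conditional variances. Hence
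\[
\Delta=\prod_k(1+s\delta_kP_k),\qquad P_{k+1}=\frac{P_k/(1+s\delta_kP_k)+\delta_k}{1+\delta_k}=P_k+\delta_k(1-P_k-sP_k^2)+O(\delta_k^2).
\]
The number $P=\lambda/s$ solves $1-P-sP^2=0$, so $|P_{k+1}-P|\le(1-\delta_k)|P_k-P|+O(\delta_k^2)$. Summing gives $\sum_k\delta_k|P_k-P|=O(1)$, and therefore $\log\Delta=\lambda L+O(1)$.

This computation holds for every $s\in(0,1)$, with $\lambda$ the positive root of $\lambda(1+\lambda)=s$. Since $\log\Delta$ is concave in $s$, its derivative converges too. In terms of the singular values $\sigma_i$ of $G$,
\begin{equation}\label{eq:deriv}
\frac1L\sum_i\frac{\sigma_i^2}{1+s\sigma_i^2}\to\frac1{1+2\lambda}.
\end{equation}
Also $\sum_i\sigma_i^2=\sum_{k,j}G_{kj}^2=\sum_k\delta_k=L+o(1)$.

\emph{The identity.} In singular coordinates, $S=\sum_i(\sigma_iy_i\zeta_i-\sigma_i^2\zeta_i^2/2)$ and
\[
\psi=\Delta^{-1/2}\exp\sum_i\frac{s\sigma_i^2y_i^2}{2(1+s\sigma_i^2)}.
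\]
Gaussian integration gives $\bE_\zeta[e^{sS}]=\psi^s\Delta^{-(1-s)/2}$. Since $1/s=1+\theta$, this proves \eqref{eq:identity}.

\emph{The tilted law.} Completing the square shows that, for independent standard Gaussians $\omega_i,\omega_i'$,
\[
y_i=\sqrt{1+s\sigma_i^2}\,\omega_i',\qquad\zeta_i=\frac{\omega_i+s\sigma_i\omega_i'}{\sqrt{1+s\sigma_i^2}},\qquad\log V=\tfrac12\log\Delta+\tfrac12\sum_i(\zeta_i^2-\omega_i^2).
\]
The terms $\zeta_i^2-\omega_i^2$ are independent, with means $-s(1-s)\sigma_i^2/(1+s\sigma_i^2)$ and variances $O(\sigma_i^2)$. So (a) follows from \eqref{eq:deriv} and Chebyshev's inequality. Part (b) follows from $\log\psi\le\frac12\sum_i\sigma_i^2\omega_i'^2$ and Markov's inequality. For (c), the covariance of $\zeta$ has eigenvalues in $[s,1]$ with $s>1/2$, and the original coordinate $y_k$ has variance $1+s\delta_k$.
\end{proof}

For a binary sequence $v$, define
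\[
\bar v_h=\frac1{h+1}\sum_{1\le i<h}v_i,\qquad[v]_k=\frac1{\sqrt{q\ell_k}}\Big(\iota_k+\sum_{h\in\text{block }k}(v_h-q)\Big).
\]
The $\iota_k$ are uniform on $[-\frac12,\frac12]$. They are drawn independently at time zero, separately for each sequence, and serve only to give $[v]$ a density. Let $[v]_+$ be $[v]$ without coordinate $0$. The \emph{cube} is the set of vectors with all coordinates in $[-\log H,\log H]$. In the next lemma, $h$ ranges over $(h_0,n_1]$.

\begin{lemma}\label{lem:approx}
Assume \eqref{eq:setting}.
\begin{enumerate}
\item[(a)] Suppose that the block sums of $v$ are independent binomials with success probability at most $2q$ and means $q\ell_k+O(H^{-\eta/4}\sqrt{q\ell_k})$. Then $[v]$ and $[v]_+$ have density $1+o(1)$ on the cube, and the complement of the cube is negligible.
\item[(b)] Let $c_h$ be predictable, and let $\nu_h$ be martingale differences bounded by $2$. Fix $\epsilon_1,\epsilon_2>0$. Outside a negligible event, if $|c_h|\le\epsilon_1/\sqrt{qh}$ and $\nu_h$ has conditional variance at most $\epsilon_2q$ for all $h$, then
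\[\Big|\sum_hc_h\nu_h\Big|\lesssim\epsilon_1\big(\sqrt{\epsilon_2}+H^{-\eta/2}\big)\log^2H.\]
\item[(c)] Let each of $v,v'$ be an i.i.d.\ Bernoulli sequence with mean within $\sqrt{q/n_1}$ of $q$. Let $w$ be an i.i.d.\ $\bern(q)$ sequence independent of them. Outside a negligible event, $|\bar v_h-q|\lesssim\sqrt{q/h}\log H$ for all $h$, and
\begin{align*}
\tfrac1q\textstyle\sum_h(\bar v_h-q)(w_h-q)&=\langle[w]_+,G[v]\rangle+o(1),\\
\tfrac1q\textstyle\sum_h(\bar v_h-q)(\bar v'_h-q)&=\langle G[v],G[v']\rangle+o(1).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider a binomial with variance $\sigma^2\ge H^{\eta/2}$. By Stirling's formula, its mass at $t$ standard deviations from the mean is
\[(2\pi\sigma^2)^{-1/2}\exp\big(-t^2/2+O((1+|t|^3)/\sigma)\big)\qquad\text{for }|t|\le2\log H.\]
So each coordinate has density $1+O(H^{-\eta/5})$ on $[-\log H,\log H]$. There are only polylogarithmically many coordinates. The tail bound is Freedman's inequality.

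(b) Set a term to zero whenever one of its two predictable conditions fails. The increments are then $O(\epsilon_1H^{-\eta/2})$, and the total variance is at most $\epsilon_1^2\epsilon_2\log H$. Apply Freedman's inequality with $\Lambda=\log^2H$.

(c) Outside a negligible event, the sum of $v_i-q$ over any interval in $[1,n_1]$ of length $\ell$ is $O(\sqrt{q\ell}\log H+\log^2H)$. This gives the first claim. For $h$ in block $k$, put
\[
v_h^\circ=\sqrt{q/\ell_k}\,(G[v])_k=\frac1{h_{k-1}}\Big(\sum_{i\le h_{k-1}}(v_i-q)+O(m)\Big).
\]
The same bound gives $|\bar v_h-q-v_h^\circ|\lesssim\sqrt{\delta q/h}\log H$. Now replace $\bar v_h-q$ by $v_h^\circ$, and similarly for $v'$. The first sum changes by $O(\sqrt\delta\log^3H)=o(1)$ by (b). The second changes by the same order by direct summation. After the replacement, the two sums equal the stated inner products, except for an $o(1)$ contribution from the $\iota_k$ in $[w]_+$.
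\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

We first bound what passive observation reveals. We then reduce an arbitrary policy to that case.

\paragraph{Step 1: passive list decoding.}

\begin{lemma}\label{lem:list}
Assume \eqref{eq:setting} with $q=1/N$. Under $\bP'$, let $I,x_1,\dots,x_{n_1}$ be independent and uniform on $[N]$, and put $z_h=\ind\{x_h=I\}$. Given these, let $w_h\sim\bern(\bar z_h)$ be independent. Let $\cL\subset[N]$ be a randomized function of $(x,w)$ with $|\cL|\le M$. There is a universal $C_0$ such that, for large $H$,
\[
N/M\ge e^{\gamma L}H^{C_0\eta}\quad\Longrightarrow\quad\bP'(I\notin\cL)\ge e^{\theta(\gamma-\lambda/2)L}H^{-2\eta}.
\]
\end{lemma}

\begin{proof}
Under $\bQ$, let $w$ instead be i.i.d.\ $\bern(q)$ and independent of $(I,x)$. Write $d\bP'/d\bQ=e^{\Lambda_0+\Lambda_1}$, where $\Lambda_0$ collects the rounds $h\le h_0$. Put $\zeta=[z]$ and $y=[w]_+$.

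\emph{Late rounds.} We have $\Lambda_1=\sum_{h>h_0}\log(1+\epsilon_h)$ with $\epsilon_h=(w_h-q)(\bar z_h-q)/(q(1-q))$. Outside a $\bQ$-negligible event, Lemma~\ref{lem:approx}(c) gives
\[\max_h|\epsilon_h|\lesssim H^{-\eta/2}\log H,\qquad\sum_h\epsilon_h=\langle y,G\zeta\rangle+o(1).\]
Since $(w_h-q)^2=q(1-q)+(1-2q)(w_h-q)$, parts (b) and (c) also give $\sum_h\epsilon_h^2=\|G\zeta\|^2+o(1)$. This quantity is polylogarithmic, so $\sum_h|\epsilon_h|^3=o(1)$. Thus
\begin{equation}\label{eq:late}
\Lambda_1=S(\zeta,y)+o(1)\quad\text{outside a $\bQ$-negligible event.}
\end{equation}

\emph{Early rounds.} For $h>N$, the expectation of $\KL(\bern(\bar z_h)\|\bern(q))$ is $O(1/h)$. For $h\le N$, use the bound $\KL(\bern(p)\|\bern(q))\le p^{3/2}/\sqrt q+2q$, together with
\[\bE[\bar z_h^{3/2}]\le h^{-3/2}\,\bE\Big[\Big(\sum_{i<h}z_i\Big)^2\Big]\le2q/\sqrt h.\]
These rounds contribute $O(1)$ in total. The negative part of a log-likelihood ratio has mean at most one, so $\bE'[\max\{\Lambda_0,0\}]\lesssim\eta\log H$.

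\emph{Change of measure.} Let $\wt\bQ$ be the measure whose $\bQ$-density is $e^{\Lambda_0}V\psi$ when $(\zeta,y)$ is in the cube, and zero otherwise. Under $e^{\Lambda_0}\bQ$, the early data $(z_h,w_h)_{h\le h_0}$ have their $\bP'$-law, and the coordinates of $(\zeta,y)$ keep their $\bQ$-law. All coordinates except $\zeta_0$ are independent of the early data.

Lemmas~\ref{lem:approx}(a) and~\ref{lem:gauss}(c) now give two facts about $\wt\bQ$. First, the law of $(\zeta,y)$ is within $o(1)$ of the tilted law in total variation. Second, the early data have density at most $2$ relative to their $\bP'$-law. By the second fact, $\wt\bQ(\Lambda_0>C'\eta\log H)\le0.1$ for a universal $C'$.

Let $\Omega$ be the event that $(\zeta,y)$ is in the cube and
\[
|\log V-\gamma L|\le\eta\log H,\qquad\psi\le H^{10},\qquad\Lambda_0\le C'\eta\log H,\qquad\Lambda_1\ge S-1.
\]
Under the first three conditions, the density of $\wt\bQ$ is $H^{O(1)}$. So by \eqref{eq:late}, the fourth removes only $o(1)$ of $\wt\bQ$-mass. Lemma~\ref{lem:gauss} then gives $\wt\bQ(\Omega)\ge0.7$.

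Under $\bQ$, the index $I$ is independent of $(\cL,y)$. Taking $C_0=C'+2$, we obtain
\[
\wt\bQ(\Omega,\,I\in\cL)\le e^{\gamma L}H^{(C'+1)\eta}\,\frac MN\,\bE_\bQ\big[\psi\,\ind\{y\in\text{cube}\}\big]=o(1).
\]
Finally, by \eqref{eq:identity},
\[
\bP'(I\notin\cL)\ge\int_{\Omega\cap\{I\notin\cL\}}e^{\Lambda_0+S-1}d\bQ=e^{-1}\Delta^{-\theta/2}\int_{\Omega\cap\{I\notin\cL\}}V^\theta\,d\wt\bQ\gtrsim e^{\theta(\gamma-\lambda/2)L}H^{-\eta}.\qedhere
\]
\end{proof}

\paragraph{Step 2: the instance.}
Set
\[
n=\lfloor H/2\rfloor,\qquad u=\big\lfloor H^{(1-(C_0+1)\eta)/(3/2+\gamma)}\big\rfloor,\qquad N=\lfloor n/u\rfloor\asymp u^{1/2+\gamma}H^{(C_0+1)\eta}.
\]
Take a star $g_0,\dots,g_N$ in $\cG$ and identify its points with $[N]$. Let $D$ be uniform on these points, and let $g=g_I$ with $I$ uniform. It suffices to bound the regret averaged over $I$.

Put $z_h=\ind\{x_h=I\}$ and $b_h=\ind\{a_h^{\mathsf{pm}}\notin\cT_{g_0}(x_h)\}$. Recommendation $h$ is untrusted exactly when $b_h\oplus z_h=1$. All feedback in round $h$ is a function of $(a_h^{\mathsf{pm}},Y_h)$.

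For $b\in\{0,1\}$, let $F_h^b(x)$ count the rounds $1\le i\le h$ with $b_i=b$ and $x_i=x$. Put $F_h^b=1+\sum_xF_h^b(x)$. Define the \emph{attention} paid to $x$ by
\[
\alpha_h(x)=\sum_{i\le h}\ind\{x_i=x\}\big/F_i^{b_i}.
\]
Monotonicity of $F^b_h$ and two harmonic sums give, for $h\le n$,
\begin{equation}\label{eq:attention}
F_h^b(x)/F_h^b\le\alpha_h(x),\qquad\sum_x\alpha_h(x)\le2\log H.
\end{equation}
Let $\sigma$ be the first time at which $F^1_h>u$, or $n$ if that is earlier. Set $\tau=1/(\sqrt u\log H)$ and $\cL=\{x:\alpha_\sigma(x)>\tau\}$. Then $|\cL|\le M:=2\sqrt u\log^2H$.

Suppose that $I\notin\cL$, so that $F_\sigma^1(I)\le\tau(u+1)$. If $F_\sigma^1>u$, then $U_n\ge u-\tau(u+1)$. Otherwise $\sigma=n$ and $U_n\ge\sum_{h\le n}z_h-\tau(u+1)$. The last sum is binomial with mean at least $u$. In both cases $U_n\ge u/2$ outside a negligible event, and \eqref{eq:basic} gives
\begin{equation}\label{eq:miss}
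\bE[\reg_H]\ge\tfrac u6\,\bP(I\notin\cL)-o(1).
\end{equation}

\paragraph{Step 3: decoupling.}
Add two virtual rounds with $b_{-1}=0$, $b_0=1$ and $z_{-1}=z_0=0$. Fix the history up to time $h$, and let $j,j'$ be independent and uniform on $\{-1,\dots,h\}$. By \eqref{eq:trust}, $p_{h+1}$ is the probability that $b_j\oplus z_j=1$.

Define a second law $\bP'$ by running the same policy with $Y_{h+1}=b_j\oplus z_{j'}$, using fresh indices in every round. Call the resulting refusal probability $p'_{h+1}$.

Under $\bP'$, the variables $w_{h+1}=z_{j'}$ are distributed as in Lemma~\ref{lem:list}. The whole interaction, including $\cL$, can be computed from $(x,w)$ and independent randomness, without knowing $I$. Apply that lemma with $n_1=n$ and $h_0=\lceil NH^\eta\rceil$, so that $e^L\asymp uH^{-\eta}$. Its condition holds by our choice of $N$, and
\begin{equation}\label{eq:decoupled}
\bP'(I\notin\cL)\ge u^{\theta(\gamma-\lambda/2)}H^{-C\eta}.
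\end{equation}

It remains to compare $\bP$ with $\bP'$. With $f=F_h^1/(h+2)$, \eqref{eq:attention} gives
\[
|p_{h+1}-p'_{h+1}|=2|\mathrm{Cov}(b_j,z_j)|=2f(1-f)\Big|\frac{F_h^1(I)}{F_h^1}-\frac{F_h^0(I)}{F_h^0}\Big|\le2f(1-f)\alpha_h(I).
\]
Also $p'_{h+1}$ lies between $f$ and $1-f$, so $p'_{h+1}\wedge(1-p'_{h+1})\ge f(1-f)$.

Let $\sigma'$ be the earlier of $\sigma$ and the first time at which $\alpha_h(I)>\tau$. The event $\{I\notin\cL\}$ is determined at time $\sigma'$. For $h<\sigma'$, the likelihood ratio of $\bP'$ to $\bP$ in round $h+1$ is $1+\epsilon_h$, where, conditionally under $\bP$,
\[
\bE[\epsilon_h]=0,\qquad|\epsilon_h|\le4\tau,\qquad\bE[\epsilon_h^2]\le16\tau^2f\le\frac{16\tau^2u}{h+2}.
\]
The last bounds sum to at most $16/\log H$. For large $H$, we have $\bE[(1+\epsilon_h)^{1/\eta}]\le1+\eta^{-2}\bE[\epsilon_h^2]$. So the likelihood ratio stopped at $\sigma'$ has $(1/\eta)$th moment $1+o(1)$. H\"older's inequality yields
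\[\bP'(I\notin\cL)\le2\,\bP(I\notin\cL)^{1-\eta}.\]
Hence \eqref{eq:decoupled} also holds for $\bP$, with a larger $C$.

By \eqref{eq:const}, $1+\theta(\gamma-\lambda/2)=\theta(3/2+\gamma)$. Therefore \eqref{eq:miss} gives $\bE[\reg_H]\ge H^{\theta-C\eta}$. Taking $\eta$ small completes the proof.\qed

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

\paragraph{Step 1: one phase.}
Put $\tau_j=\tau2^{-j}$. Suppose that $\cT\in\cV_i$ and $D(\cR_i)\le2^{-i}$ for all $i\le j$. We claim that if phase $j$ is completed within the horizon, then with probability $1-O(H^{-2})$,
\begin{equation}\label{eq:shrink}
\cT\in\cV_{j+1}\qquad\text{and}\qquad D\{\cS\ne\cT\}\le15\tau_j\quad\text{for all }\cS\in\cV_{j+1}.
\end{equation}

\emph{Wrong guesses.} In phase $i$ these occur only in $\cR_i$. Each of its $Q+1$ blocks meets $\cR_i$ at most $4m$ times, except with probability $e^{-cm}$. At most $1+\log_2H$ phases are started. So the number of wrong guesses so far, plus one, is at most
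\[
\bar U:=1+4m(Q+1)(1+\log_2H)\le(CK/\tau)^{6d+2}\log^3H.
\]

\emph{Empirical masses.} Consider the sets $\{\cS\ne\cT\}$ and $\{\pi_{\cS,\cS'}(x)\notin\cT(x)\}$ with $\cS,\cS'\in\cV_j$. They lie in $\cR_j$ and have at most $2(Kn+1)^{2d}$ traces on $n$ points. Since $m\ge C\tau^{-2}d\log(KH)$, the relative deviation bound shows that $\wh D$ and $D$ differ by at most $\tau_j$ on all of them.

Also $\wh D(\cR_j)\le2^{1-j}$ by the preceding count. So $\mathcal N$ is $\tau/(2K)$-separated under the product of $\wh D(\cdot\mid\cR_j)$ and the uniform law on $[K]$, unless it is a single point. The packing bound gives $|\mathcal N|^2\le Q$.

\emph{Probes.} While $\pi$ is run, the untrusted rate is $\mu(\pi)=D\{\pi(x)\notin\cT(x)\}\le2^{-j}$. Phase $j$ ends by time $4(Q+1)W_j$. Lemma~\ref{lem:probe} with $\kappa=4Q+5$ and $\Lambda=4\log H$ gives
\[
|\wh\mu(\pi)-\mu(\pi)|\lesssim2^{-j}Q\log H/\sqrt m.
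\]
This is at most $\tau_j$ when the constant in $m$ is large. Hence $\cT\in\cV_{j+1}$.

\emph{Survivors.} Write $\wh\mu_\cS(\pi)=\wh D\{\pi(x)\notin\cS(x)\}$. For $\cS\in\cV_{j+1}$, choose $\cS',\cT'\in\mathcal N$ within $\wh D$-distance $\tau_j$ of $\cS,\cT$ respectively. Every probed $\pi$ satisfies $|\wh\mu_\cS(\pi)-\wh\mu_\cT(\pi)|\le4\tau_j$, and so $|\wh\mu_{\cS'}(\pi)-\wh\mu_{\cT'}(\pi)|\le6\tau_j$.

For $\pi=\pi_{\cS',\cT'}$, the last difference equals $\wh D\{\cS'(x)\not\subset\cT'(x)\}$. Exchanging $\cS'$ and $\cT'$ gives $\wh D\{\cS'\ne\cT'\}\le12\tau_j$. Thus $\wh D\{\cS\ne\cT\}\le14\tau_j$, which proves \eqref{eq:shrink}.

\paragraph{Step 2: proof of (a).}
Phase $0$ lasts $2m(Q+1)\le(CK/\tau)^{6d+2}\log^2H$ rounds. By \eqref{eq:shrink}, each later guess is wrong with probability at most $15\tau+O(H^{-2})$. Apply Lemma~\ref{lem:red} with $\tau=H^{-1/(6d+3)}$.

\paragraph{Step 3: proof of (b).}
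We use a set-valued version of the disagreement bound of \citet{hy}. Assume \eqref{eq:shrink} and $D(\cR_{j+1})>0$. Each $x\in\cR_{j+1}$ has a witness $\cS_x\in\cV_{j+1}$ with $\cS_x(x)\ne\cT(x)$.

Draw $2\st$ points from $D(\cdot\mid\cR_{j+1})$. Keep those whose witness agrees with $\cT$ at all the other drawn points. The kept points form a star, so there are at most $\st$ of them. Taking expectations,
\[
\st\ge2\st\big(1-30\st\tau_j/D(\cR_{j+1})\big).
\]
Hence $D(\cR_{j+1})\le60\st\tau_j=2^{-j-1}$, and the induction continues. With probability $1-O(1/H)$, the total number of wrong guesses is therefore at most $\bar U$. Lemma~\ref{lem:red} finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $x^\star$ be the exceptional context and $q=D(\{x^\star\})$, with $q=0$ if there is none. Let $n_\star\le\infty$ be the first checkpoint at which $x^\star\in\cL$. Up to time $n_\star$ there is no flip at $x^\star$, so
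\begin{equation}\label{eq:additive}
U_h=F_h+A_h(x^\star).
\end{equation}
At checkpoint $n$, write $u=qn$. Call the checkpoint \emph{active} if $\wh u\ge\sqrt H$.

\paragraph{Step 1: the tests are correct.}
Apply the relative deviation bound to singletons. Outside a negligible event,
\begin{equation}\label{eq:counts}
|A_h(x)-hD(\{x\})|\lesssim\sqrt{hD(\{x\})}\log H+\log^2H\qquad\text{for all }x\text{ and }h\le2H.
\end{equation}
We argue by induction over the checkpoints $n\le n_\star\wedge H$, discarding a negligible event at each one. The induction hypothesis is that no commitment has been made and that
\begin{equation}\label{eq:flips}
F_h\le8H^{-\eta}qh\qquad\text{for all }h\le n.
\end{equation}

By \eqref{eq:additive}--\eqref{eq:flips}, $\sum_{h\le n}p_h\lesssim u+\log^3H$. Freedman's inequality and \eqref{eq:counts} then give $|\wh u-u|\lesssim\sqrt u\log H+\log^3H$. So the checkpoint is active if $u\ge2\sqrt H$, and inactive if $u\le\sqrt H/2$.

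At an active checkpoint, $x^\star$ is a candidate, and every candidate $x$ satisfies
\begin{equation}\label{eq:eligible}
|D(\{x\})-q|\le C\sqrt{q/n}\log^2H.
\end{equation}
The flip probability in each round of $(n,2n]$ is therefore at most $2\rho|\cL|q\le3H^{-\eta}q$, until a commitment is made. These rounds contain at most $4H^{-\eta}u$ such flips, which extends \eqref{eq:flips} to the next checkpoint.

The untrusted rate in probe $j$ is
\[
\mu_j=q+\rho D(\cB_j)-2\rho q\,\ind\{x^\star\in\cB_j\}.
\]
Apply Lemma~\ref{lem:probe} with $\kappa\asymp\log H$, $\bar U\asymp u$ and $\Lambda=\log^2H$. It gives $|\wh\mu_j-\mu_j|\lesssim qu^{-1/2}\log^3H=o(\rho q)$. By \eqref{eq:counts}, the empirical mass of $\cB_j$ has error $O(|\cL|\sqrt u\log H/n)=o(q)$.

The test statistic is thus $2\rho q\,\ind\{x^\star\in\cB_j\}+o(\rho q)$, while the threshold is $(1+o(1))\rho q$. The algorithm commits to $x^\star$ if $x^\star\in\cL$, and otherwise decodes the zero word. This completes the induction.

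It follows that, outside a negligible event, there are $O(q(n_\star\wedge H)+\log^2H)$ wrong guesses. Their expected number is at most a constant times
\begin{equation}\label{eq:sum}
\sqrt H+\sum_{n}qn\,\bP(n_\star>n),
\end{equation}
where the sum is over the checkpoints $n\le H$ with $qn\ge2\sqrt H$.

\paragraph{Step 2: the ranking.}
Fix such an $n$. There are $O(1/q)$ candidates. If $q>H^{-\eta}$, they all fit in the list, so $\{n_\star>n\}$ is negligible.

Now let $q\le H^{-\eta}$. Outside a negligible event, $h_0$ takes one of two deterministic values, so by a union bound we may treat it as fixed. Then \eqref{eq:setting} holds with $n_1=\lfloor nH^{-\eta}\rfloor$ and $e^L\asymp uH^{-2\eta}$. Put
\[
z_h=\ind\{x_h=x^\star\},\qquad w_h=\ind\{\upsilon_h\le q\},\qquad\zeta=[z],\qquad\xi=[w]_+,\qquad y=G\zeta+\xi.
\]
Consider a context $x\ne x^\star$ satisfying \eqref{eq:eligible}. There are at most $2/q$ of these. Put $z_h'=\ind\{x_h=x\}$ and $\zeta'=[z']$.

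On $\{n_\star\ge n\}$, \eqref{eq:additive} gives $\wt Y_h-\bar z_h=Y_h-p_h$. So $x$ scores at least as well as $x^\star$ only if
\[
\frac1q\sum_{h_0<h\le n_1}(\bar z_h'-\bar z_h)(Y_h-p_h)\ge\frac1{2q}\sum_{h_0<h\le n_1}(\bar z_h'-\bar z_h)^2.
\]
The martingale difference $(Y_h-p_h)-(w_h-q)$ has conditional variance at most $|p_h-q|$. By \eqref{eq:counts} and \eqref{eq:flips}, this is $O(qH^{-\eta/2}\log H)$. Lemma~\ref{lem:approx}(b) therefore lets us replace $Y_h-p_h$ by $w_h-q$ at cost $o(1)$. By Lemma~\ref{lem:approx}(c), outside a negligible event the inequality implies
\[
S(\zeta',y)-S(\zeta,y)=\langle\xi,G(\zeta'-\zeta)\rangle-\tfrac12\|G(\zeta'-\zeta)\|^2\ge-1.
\]
In particular,
\begin{equation}\label{eq:beat}
V(\zeta',y)\ge V(\zeta,y)/e.
\end{equation}
This last event does not depend on the actions of the algorithm.

Condition on $(z,\zeta,\xi)$, with $\zeta$ in the cube. The block sums of $z'$ are then independent binomials, with one trial for each round in which $z_h=0$ and success probability $D(\{x\})/(1-q)$. By \eqref{eq:eligible}, their means are
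\[q\ell_k+O\big(\sqrt{q\ell_k}\,(H^{-\eta/2}\log^2H+q\log H)\big).\]
So Lemma~\ref{lem:approx}(a) applies. Since $V(\cdot,y)$ has Gaussian mean one, the event that $\zeta'$ is in the cube and satisfies \eqref{eq:beat} has conditional probability at most $2e/V(\zeta,y)$.

If $n_\star>n$, then outside a negligible event at least $M=\frac12\sqrt uH^{-2\eta}$ contexts have this property. By Markov's inequality, this has conditional probability at most
\[1\wedge\frac C{qMV(\zeta,y)}\lesssim\big(qMV(\zeta,y)\big)^{-\theta}.\]
On the cube, $(\zeta,\xi)$ has density at most $2$. If it were exactly Gaussian, $(\zeta,y)$ would have density $e^S$, and \eqref{eq:identity} would give $\bE[V^{-\theta}]=\Delta^{-\theta/2}$. Using $1/q\le H/u$ and \eqref{eq:const}, we conclude that
\[
\bP(n_\star>n)\lesssim(qM)^{-\theta}\Delta^{-\theta/2}+H^{-\omega(1)}\le H^{\theta+C\eta}u^{-\theta(3+\lambda)/2}=\frac{H^{\theta+C\eta}}u.
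\]
Each of the $O(\log H)$ terms of the sum in \eqref{eq:sum} is thus $O(H^{\theta+C\eta})$. Lemma~\ref{lem:red} completes the proof.\qed

\section{Proofs of Theorem~\ref{thm:sq} and Corollary~\ref{cor}}\label{app:sq}

\paragraph{Proof of (a).}
Give the first $m$ contexts to the learner. Answer each query $\phi$ by a probe of width $W=\lceil Cm^4\log H\rceil$. The probe guesses $\{1\}$ with probability $\phi(x_h)$ and $\{2,\dots,K\}$ otherwise, so its untrusted rate is $\err(\phi)$. We may assume that the probes fit in the horizon, since otherwise the bound is trivial.

Apply Lemma~\ref{lem:probe} with $\kappa=4m$, $\bar U=4mW$ and $\Lambda=4\log H$. All answers are accurate to $1/m$ with probability $1-O(H^{-3})$. Afterwards, guess according to the learner's output. Lemma~\ref{lem:red} applies with $w\lesssim m^5\log H$.

\paragraph{Proof of (b).}
Let $n=\lfloor H/2\rfloor$. Let $\phi_h(x)$ be the probability that the policy recommends arm $1$ at context $x$, given its history. Put $\mu_h=\err(\phi_h)$. By \eqref{eq:basic}, $\epsilon\ge1/(3H)$ and $\bE\sum_{h\le n}\mu_h\le3\epsilon H$. So the event $E=\{\min_{h\le n}\mu_h\le18\epsilon\}$ has probability at least $1/2$.

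\emph{The simulator.} Define
\[
\beta_h=1+\sum_{i\le h}\mu_i,\qquad\alpha_h=1+\sum_{i\le h}(1-\mu_i).
\]
Starting from $M_0=0$, define recursively
\[
\wt p_h=\frac{\beta_{h-1}+M_{h-1}}{h+1},\qquad M_h=M_{h-1}+Y_h-\wt p_h.
\]
Let $\wh p_h$ be the projection of $\wt p_h$ onto the interval $\big[\frac{\beta_{h-1}}{2(h+1)},\,1-\frac{\alpha_{h-1}}{2(h+1)}\big]$. Let $\bQ$ be the law of $n$ rounds of interaction in which $Y_h\sim\bern(\wh p_h)$. Sampling from $\bQ$ requires only unlabeled contexts and the values $\mu_h$.

\emph{Its divergence.} Work under the true law $\bP$. Put
\[
e_h=1+U_h-\beta_h-M_h,\qquad\omega_h=1/\alpha_h+1/\beta_h.
\]
The weights $\omega_h$ are predictable, nonincreasing and at most $2$.

Let $Z\ge0$ be the supremum over $h \ge 0$ of $U_h-2(\beta_h-1)$ and $(\beta_h-1)/2-U_h$, and of the same two expressions with $(h-U_h,\alpha_h)$ in place of $(U_h,\beta_h)$. The exponential of each expression is a supermartingale, so $\bP(Z>t)\le4e^{-t}$.

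We have $p_h-\wt p_h=e_{h-1}/(h+1)$, and $p_h$ is within $Z/(h+1)$ of the projection interval. Also $\wh p_h(1-\wh p_h)\ge1/(4(h+1)\omega_{h-1})$. Hence
\begin{equation}\label{eq:klstep}
\KL\big(\bern(p_h)\,\|\,\bern(\wh p_h)\big)\le\frac{8\omega_{h-1}(Z^2+e_{h-1}^2)}{h+1}.
\end{equation}

Next,
\[e_h=\tfrac h{h+1}e_{h-1}+(U_h-U_{h-1}-\mu_h)-(Y_h-p_h).\]
The last two terms are conditionally independent and centered, so
\[
\bE[\omega_he_h^2]\le\tfrac h{h+1}\bE[\omega_{h-1}e_{h-1}^2]+\bE\big[\omega_h\mu_h(1-\mu_h)+\omega_{h-1}p_h(1-p_h)\big].
\]
The two variance terms satisfy
\begin{align*}
\sum_h\omega_h\mu_h(1-\mu_h)&\le\sum_h\Big(\frac{\mu_h}{\beta_h}+\frac{1-\mu_h}{\alpha_h}\Big)\le2\log H,\\
\omega_{h-1}p_h(1-p_h)&\le\frac{p_h}{\beta_{h-1}}+\frac{1-p_h}{\alpha_{h-1}}\le\frac{2(2+Z)}{h+1}.
\end{align*}
Since $e_0=0$, telescoping gives $\sum_h\bE[\omega_{h-1}e_{h-1}^2]/(h+1)\lesssim\log H$. By \eqref{eq:klstep} and the chain rule, $\KL(\bP\|\bQ)\lesssim\log H$.

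By data processing, $\KL(\bP\|\bQ)\ge\bP(E)\log(1/\bQ(E))-\log2$. Therefore $\bQ(E)\ge H^{-k}$ for a universal integer $k$.

\emph{The learner.} Set $m=H^{k+3}$. Run $H^{k+1}$ independent simulations, obtaining each $\mu_h$ by a query. Output the queried function with the smallest reported error. With exact answers, some run realizes $E$ except with probability $e^{-H}$.

Now allow errors of size $1/m$, and clip the answers to $[0,1]$. Given the same past refusals, the errors change $\beta_h$ and $M_h$ by at most $h/m$. They therefore change $\wh p_h$ by at most $2/m$. Generate the exact and inexact runs from the same contexts and uniform variables. The runs coincide unless some uniform variable falls within $2/m$ of the exact $\wh p_h$, which has probability at most $4H^{k+2}/m=4/H$. The expected error of the output is thus at most
\[18\epsilon+2/m+e^{-H}+4/H\lesssim\epsilon.\tag*{\qed}\]

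\paragraph{Proof of Corollary~\ref{cor}.}
We use the orthogonality argument of \citet{blum}. Let $g_1,\dots,g_N$ be the given rules. Under $g_i$,
\[
\err(\phi)=q+(1-2q)\bE[\phi]+c_i(\phi),\qquad c_i(\phi)=\bE[(1-2\phi)(g_i-q)].
\]
Bessel's inequality gives $\sum_ic_i(\phi)^2\le q$.

Fix the sample and the random bits of an $m$-query learner, and answer every query by $q+(1-2q)\bE[\phi]$. All these answers are valid except for at most $m^3$ indices $i$. The output has error below $q/2$ for at most $4/q$ indices. So if $N\ge2m^3+8/q$, the expected error is at least $q/4$ for some $i$ and some valid answers.

For $m=H^C$, this condition on $N$ holds when $C_1$ is large. Theorem~\ref{thm:sq}(b) then forces $\epsilon\gtrsim q$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The rules in $\cG$ and their negations form a class of VC dimension at most $2\vc(\cG)+1$. Splitting a shattered set by arm gives $\vc(\sT)\le K(2\vc(\cG)+1)$. A shattered set is a star, so $\vc(\cG)\le\st(\cG)$.

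Now take a star $\cT_0,\dots,\cT_n$ in $\sT$. For each $i\ge1$, choose an arm on which $\cT_i(x^i)$ and $\cT_0(x^i)$ differ. At least $n/(2K)$ indices share the same arm and agree on whether the rule for that arm is negated. Use one of these rules as a center and discard its point. The remaining rules form a star in $\cG$. Hence $\st(\sT)\le2K(\st(\cG)+1)$.

The upper bounds in (i) and (ii) follow from Theorem~\ref{thm:ub} and \eqref{eq:base}. If $\vc(\sT)=0$, the trust set is known and Lemma~\ref{lem:red} suffices. The lower bound in (ii) is Theorem~\ref{thm:lb}.

If $\vc(\cG)=\infty$, identify a shattered set with $\{0,1\}^k$ and realize all nonzero parities on it. For large $k$, Corollary~\ref{cor} with $q=1/2$ gives (iii). The last assertion combines Theorems~\ref{thm:lb} and~\ref{thm:sharp}.\qed

\end{document}
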